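# Sharp Limits on Efficient Anchor Selection Via Linkage Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the problem of choosing anchors in an $n$-node network in fixed dimension $d\ge2$ to minimize the normalized total variance of the linearized position estimates. Let $J_m$ be the least error attainable with $m$ anchors. Known sampling techniques come within a factor $dm+1$ of $J_m$ using $dm$ anchors. We show that this budget is a sharp threshold, just below which the worst-case guarantee is squared. For every $\varepsilon\in(0,1)$, no polynomial-time algorithm guarantees error $2^{n^{1-\varepsilon}}J_m^{2-\varepsilon}$ with $(d-\varepsilon)m$ anchors unless P = NP. On the other hand, we achieve error $O(n^3J_m^2)$ with $(d-c_d)m$ anchors, for a small constant $c_d>0$. We also treat budgets of $(1+\varepsilon)m$ anchors for small $\varepsilon$, assuming NP $\not\subseteq$ BPP. For infinitesimally rigid planar networks with distinct positions, the best exponent of $J_m$ that a randomized polynomial-time algorithm can guarantee is $\Theta(1/\varepsilon)$. For $d\ge3$ no finite exponent is possible. The lower bounds hold for globally rigid networks in general position, whose nodes may be tightly clustered.

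**Index Terms**—Sensor network localization, anchor selection, rigidity Gramian, hardness of approximation

## 1 Introduction

A network that measures distances between its nodes can be located in space only if some nodes, the *anchors*, know their own positions. Anchors are costly, and choosing them badly can ruin the estimates of all other positions. To first order, the covariance of these estimates is proportional to the inverse of the *reduced rigidity Gramian* determined by the anchors [1], [2].

Anchors are selected in [2] by a convex relaxation that has no performance guarantee. Shames and Summers [1] show that the trace of the reduced Gramian is modular and can be maximized exactly. The trace does not control the inverse, however, and [1, Section 4] leaves open whether other spectral criteria admit guarantees. The scalar analogue is encouraging. When the Gramian is a graph Laplacian, the trace of the inverse is supermodular [3], [4], although minimizing it exactly is NP-hard [4].

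Related problems have been studied in two other settings. Finding the fewest pins that immobilize a framework is polynomial in the plane [5] and NP-hard in space [6]. This concerns only the rank of the Gramian, and is trivial for a rigid network. In column subset selection, volume sampling gives tight comparisons with the best low-rank approximation [7], [8]. Partition constraints make that problem inapproximable under a standard complexity assumption [9], and greedy selection of whole blocks of columns is studied in [10]. To our knowledge, no earlier work determines how many anchors an efficient algorithm needs in order to compete with the best $m$.

In this paper we answer that question. Up to a factor polynomial in $n$, the best error that can be guaranteed in polynomial time is as follows, where $c_d=1/(2000d^3)$.

| Anchors allowed | Best guarantee | Theorems |
|---|---|---|
| $dm$ or more | $J_m$ | 1 |
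| $\alpha m$, with fixed $d-c_d\le\alpha<d$ | $J_m^2$ | 2, 4 |
| $(1+\varepsilon)m$, small $\varepsilon$, $d=2$ | $J_m^{\Theta(1/\varepsilon)}$ | 3, 5 |
| $(1+\varepsilon)m$, small $\varepsilon$, $d\ge3$ | no power of $J_m$ | 5 |

The first row is a direct consequence of [8], and the others are our contribution. The lower bounds assume P $\ne$ NP, or NP $\not\subseteq$ BPP for randomized algorithms. The algorithm in the third row is randomized, and it requires an infinitesimally rigid network with distinct positions.

In particular, unless P = NP, neither greedy selection under any efficiently computable criterion nor efficient rounding of a convex relaxation has a polynomial approximation ratio for the error. In the plane this remains true with $1.99m$ anchors.

Section 2 states the problem and the tools we use. Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

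## 2 Preliminaries

Throughout, $d\ge2$ is fixed, implied constants may depend on it, and inputs to algorithms are rational.

### 2.1 Rigid Graph Theory

A network consists of a graph on $n$ nodes and positions $p_i\in\mathbb R^d$. Its rigidity matrix $R$ maps $v=(v_1,\dots,v_n)$ to the edge *strains* $(p_i-p_j)^\top(v_i-v_j)$. Its Gramian is $X=R^\top R$. The reduced Gramian $X_A$ is obtained by deleting the $d$ rows and columns of each anchor in $A$.

If the squared distances have uncorrelated errors of equal variance, the linearized error covariance is proportional to $X_A^{-1}$ [1, (21)].

**Definition 1.** *A* lateration network *has no $d+1$ nodes on a hyperplane, and has an ordering in which the first $d+1$ nodes form a clique and every later node has at least $d+1$ earlier neighbors.*

Such networks are globally and infinitesimally rigid, and are easy to localize from exact data (see [11]).

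We list eigenvalues in increasing order. If $Y'$ is obtained from a symmetric matrix $Y$ by deleting $k$ rows and the corresponding columns, then

$$\lambda_i(Y)\le\lambda_i(Y')\le\lambda_{i+k}(Y).\tag{1}$$

### 2.2 Problem Statement

Define the *error* of an anchor set by

$$J(A)=\operatorname{trace}(X)\operatorname{trace}(X_A^{-1}),\qquad J_m=\min_{|A|=m}J(A),$$

with $J(A)=\infty$ if $X_A$ is singular. The first factor only removes the unit of length. By (1), adding anchors never increases $J$. The criterion $\operatorname{trace}(X)/\lambda_1(X_A)$ is within a factor $dn$ of $J(A)$, so it obeys the same table.

**Problem 1.** *Given a network, an integer $m<n$ with $J_m<\infty$, and a budget of at least $m$ anchors, find an anchor set within the budget whose error is small in terms of $J_m$.*

We assume that the budget is less than $n$, since otherwise every node can be an anchor. Note that $J_m\ge1$.

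### 2.3 Volume Sampling

The following is the bound of Guruswami and Sinop [8], written for the inverse matrix. The appendix gives a proof that covers singular matrices.

**Lemma 1.** *Let $Y\succeq0$ be $M\times M$, let $0\le r\le k<M$, and suppose $\lambda_{r+1}(Y)>0$. Given $Y$ and $k$, one can find in polynomial time $k$ indices whose deletion leaves a matrix $Y'$ with*

$$\operatorname{trace}(Y'^{-1})\le\frac{k+1}{k+1-r}\sum_{j>r}\frac1{\lambda_j(Y)}.$$

To *complete* an anchor set $S$ with $k$ anchors is to apply Lemma 1 to $X_S$ and anchor the nodes that own the deleted indices. Suppose $\operatorname{trace}(X)=1$ and $X_S$ has at most $k$ eigenvalues below $\mu>0$. Then the completed set $A$ satisfies

$$J(A)\le dn^2/\mu.\tag{2}$$

## 3 Anchor Selection Algorithms

In this section we scale $X$ to have trace one, and $B$ denotes an optimal set of $m$ anchors. Thus $\lambda_1(X_B)\ge1/J_m$.

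### 3.1 At or Above the Threshold

**Theorem 1.** *For $k\ge dm$, one can find in polynomial time at most $k$ anchors with $J(A)\le\frac{k+1}{k+1-dm}J_m$.*

*Proof.* By (1), $J_m\ge\sum_{j>dm}1/\lambda_j(X)$. Complete the empty set with $k$ anchors, using $r=dm$ in Lemma 1. □

### 3.2 Just Below the Threshold

Theorem 1 uses only one coordinate of each anchor. To save anchors we must find many nodes that are useful in almost all of their coordinates at once. The next lemma does this. It is an algorithmic block analogue of restricted invertibility [12].

For a $dn\times dn$ matrix $\Sigma$, let $\Sigma[S]$ be the principal submatrix on the nodes in $S$. For $\Sigma\succ0$, let $\Sigma|S$ be the Schur complement of $\Sigma[S]$, padded with zeros to size $dn\times dn$. Set

$$\delta=8^{-d},\qquad \eta=24^{-2d},\qquad \zeta=\frac1{20d},\qquad s=\Big\lceil \frac m{1000d^3}\Big\rceil .$$

**Lemma 2.** *Let $0\prec\Sigma\preceq I$, $0<\sigma\le1$ and $\beta=\sigma/(2n)$. Suppose that, for some set $B$ of $m$ nodes, $\Sigma[B]$ has at most $m/4$ eigenvalues below $\sigma$. Then one can find in polynomial time a set $S$ of $s$ nodes such that $\Sigma[S]$ has at least $(d-\frac12)s$ eigenvalues of size at least $\eta\beta$.*

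**Algorithm 1.** Set $\Sigma_0=\Sigma$. For $t=0,1,\dots$:

1. Call node $i$ *active* if $\Sigma_t[i]\succeq\beta I$. Set $S=\emptyset$.
2. While some active $i\notin S$ satisfies $\det(\Sigma_t|S)[i]\ge\delta\det\Sigma_t[i]$, add it to $S$. Return $S$ as soon as $|S|=s$.
3. Set $\Sigma'=\delta\Sigma_t+(1-\delta)(\Sigma_t|S)$ and $\Sigma_{t+1}^{-1}=(1-\zeta)\Sigma'^{-1}+\zeta\Sigma^{-1}$.

*Proof.* By induction, $\Sigma'\preceq\Sigma_t\preceq\Sigma$ in every round.

*Correctness.* Suppose $S$ is returned in round $t$, and let $D$ be the block diagonal part of $\Sigma_t[S]$. The matrix $D^{-1/2}\Sigma_t[S]D^{-1/2}$ has trace $ds$ and determinant at least $\delta^s$. If $k$ of its eigenvalues are below $\eta$, then $\delta^s\le\eta^k3^{ds}$, because $x\le3^x$. Hence $k\le s/2$. The claim follows from $D\succeq\beta I$ and $\Sigma\succeq\Sigma_t$.

*Termination.* Define

$$\Psi_t=\sum_{i\in B}\log\det(\beta I+\Sigma_t[i]),\qquad \Theta_t=\log\frac{\det\Sigma}{\det\Sigma_t}\ge0 .$$

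Consider a round that reaches step 3, and let $a$ be the number of active nodes in $B$.

For an active node $i$, the test in step 2 fails. So some vector $x\neq0$ has $x^\top(\Sigma_t|S)[i]x\le\frac18x^\top\Sigma_t[i]x$, and therefore $x^\top\Sigma'[i]x\le\frac14x^\top\Sigma_t[i]x$. Since $\Sigma_t[i]\succeq\beta I$ and $\Sigma'\preceq\Sigma_t$, this gives

$$\det(\beta I+\Sigma'[i])\le\tfrac58\det(\beta I+\Sigma_t[i]).$$

Also $\Sigma_{t+1}\preceq\Sigma'/(1-\zeta)$. Thus

$$\Psi_{t+1}-\Psi_t\le-a\log\tfrac85+\tfrac m{19}.\tag{3}$$

Each inactive node of $B$ supports a unit vector $x$ with $x^\top\Sigma_tx<\beta$. These vectors are orthonormal. On their span, $x^\top\Sigma_tx\le n\beta\|x\|^2=\frac\sigma2\|x\|^2$. By hypothesis, $x^\top\Sigma x\ge\sigma\|x\|^2$ on a subspace of this span of codimension at most $m/4$.

Hence at least $3m/4-a$ of the eigenvalues $q_j\in(0,1]$ of $\Sigma^{-1}\Sigma'$ are at most $\frac12$. Since $\det\Sigma'=\delta^{d|S|}\det\Sigma_t$,

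$$\begin{aligned}\Theta_{t+1}-\Theta_t&=d|S|\log\tfrac1\delta+\sum_j\log\big(1-\zeta(1-q_j)\big)\\&\le d|S|\log\tfrac1\delta-\tfrac\zeta2\big(\tfrac{3m}4-a\big).\end{aligned}\tag{4}$$

Put $Z_t=\Psi_t+\Theta_t/(2\zeta)$. From (3), (4) and $|S|<m/(1000d^3)$ we obtain

$$Z_{t+1}-Z_t\le\big(\tfrac1{19}+\tfrac1{40}-\tfrac3{16}\big)m<-0.109\,m .$$

To keep the numbers short, we round each $W=\Sigma_{t+1}^{-1}\succeq I$ to a matrix between $W$ and $(1+\gamma)W$, where $\gamma=1/(2000d^2n)$. This preserves $\Sigma_{t+1}\preceq\Sigma$ and raises $Z_{t+1}$ by at most $1/200$. The norm of $W$ grows by at most a constant factor per round.

Finally, $Z_0\le dm\log2$ and $Z_t\ge dm\log\beta$. So step 3 is reached at most $10d\log(2/\beta)$ times. □

We now have the following result.

**Theorem 2.** *One can find in deterministic polynomial time at most $(d-c_d)m$ anchors with $J(A)=O(n^3J_m^2)$.*

*Proof.* The number $\log J_m$ is polynomially bounded in the input length. We may therefore try all relevant powers of two for $\tau$, abandon any run of Algorithm 1 that exceeds its round bound, and keep the best result. Assume then that $1/(2J_m)\le\tau\le1/J_m$, and set

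$$\sigma=\tau/64,\qquad \rho=\eta\sigma/(2n),\qquad \mu=\rho\tau/2 .$$

If $X$ has at most $(d-\frac14)m$ eigenvalues below $\mu$, we complete the empty set and apply (2).

Otherwise, let the columns of $U$ be orthonormal eigenvectors for those eigenvalues. For a unit vector $v$ in their span, let $v_B$ be its part supported on $B$. Since $\|R\|\le1$ and $\mu\le\tau/4$,

$$\sqrt\tau\,(1-\|v_B\|)\le\|R(v-v_B)\|\le\tfrac12\sqrt\tau+\|v_B\|.$$

Hence $\|v_B\|^2\ge\tau/16$. The matrix $\Sigma=(I+X/\mu)^{-2}$ satisfies $\Sigma\succeq UU^\top/4$, so $\Sigma[B]$ has at most $m/4$ eigenvalues below $\sigma$. Lemma 2 gives a set $S$ such that $\Sigma[S]$ has $k\ge(d-\frac12)s$ eigenvalues of size at least $\rho$.

Let $\Pi$ project onto the eigenvectors of $X$ with eigenvalues below $\tau$. Its rank is at most $dm$, by (1). Since $\Sigma\preceq\Pi+\frac\rho2I$, the range of $\Pi$ contains a $k$-dimensional subspace $L$ on which $\|v_S\|^2\ge\frac\rho2\|v\|^2$. Let $L'$ be the orthogonal complement of $L$ in that range.

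If $v_S=0$ and $v\perp L'$, then $v=v'+v''$ with $v'\in L$, $\Pi v''=0$ and $v'_S=-v''_S$. Therefore $\|v'\|^2\le\frac2\rho\|v''\|^2$, and

$$v^\top Xv\ge\tau\|v''\|^2\ge\tfrac13\rho\tau\|v\|^2 .$$

So $X_S$ has at most $dm-k$ eigenvalues below $\rho\tau/3$. Completing $S$ gives $s+dm-k\le dm-s/2$ anchors, and (2) bounds their error by $O(n^3/\tau^2)$. □

### 3.3 Few Spare Anchors in the Plane

In the plane an anchor fixes a *pair* of coordinates, which makes Pfaffians available. The next lemma combines Lovász's formulation of matroid parity [13] with the evaluate-and-round method of Ebrahimi, Straszak and Vishnoi [14].

**Lemma 3.** *For an infinitesimally rigid planar network with distinct positions and $m\ge3$, a randomized polynomial-time algorithm finds, with probability at least $\frac12$, a set $A$ of $m$ anchors with*

$$\det X_A\ge(3n)^{-16m}\max_{|A'|=m}\det X_{A'}.$$

*Proof.* By enumeration we may assume that we know three nodes $A_0$ of a maximizer. Let $q=m-3$; the case $q=0$ is trivial. Let $\nu\le n^2/2$ be the number of edges.

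The matrix $X_{A_0}$ is nonsingular. Let $R_{A_0}$ be $R$ without the columns of $A_0$, and put $Y=X_{A_0}^{-1}R_{A_0}^\top$, so that $YY^\top=X_{A_0}^{-1}$. For a set $S$ of $q$ further nodes, let $Y_S$ consist of their $2q$ rows, and let $V(S)^2=\det(Y_SY_S^\top)$. Jacobi's identity gives $\det X_{A_0\cup S}=V(S)^2\det X_{A_0}$. Write $V^*=\max_SV(S)$.

Let $\Gamma$ be a $\nu\times2q$ matrix of variables, and let $a_i^\top,b_i^\top$ be the two rows of $Y\Gamma$ belonging to node $i$. Consider

$$F=\operatorname{Pf}\Big(\sum_ix_i(a_ib_i^\top-b_ia_i^\top)\Big)=\sum_{|S|=q}\det(Y_S\Gamma)\prod_{i\in S}x_i .$$

By the Cauchy–Binet formula, $F$ is homogeneous of degree $3q$ in $(x,\Gamma)$ and affine in each variable. Its coefficients are, up to sign, the maximal minors of the matrices $Y_S$. One of them has modulus at least $\nu^{-q}V^*$.

Draw all variables independently and uniformly from $\{1,\dots,6q\}$. Differentiate $F$ successively in the $3q$ variables $y_1,y_2,\dots$ of that monomial. This gives $F=F_0,F_1,\dots,F_{3q}$, and the last of these is the coefficient. Given the other variables, $|F_{j-1}|<|F_j|/2$ for at most one value of $y_j$. Hence $|F|\ge(8\nu)^{-q}V^*$ with probability at least $\frac12$.

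While $j>q$ of the $x_i$ are nonzero, the sum of $F|_{x_i=0}$ over those $i$ equals $(j-q)F$. So we can set one of them to zero and keep a fraction $(j-q)/j$ of $|F|$. These comparisons are efficient because $F^2$ is a determinant.

We end with a support $S$ of size $q$, having lost a factor of at most $\binom nq\le n^q$. At this point, Cauchy–Schwarz and Hadamard's inequality give $|F|\le V(S)(6q\sqrt\nu)^{2q}(6q)^q$. Therefore

$$V^*/V(S)\le\big(8\nu^2n(6q)^3\big)^q\le(3n)^{8q}.\qquad\square$$

**Theorem 3.** *Under the hypotheses of Lemma 3, for any integer $k\ge0$, a randomized polynomial-time algorithm finds, with probability at least $\frac12$, at most $m+k$ anchors with*

$$J(A)\le2n^2(3n)^{16m/(k+1)}\,J_m^{\,1+2m/(k+1)}.$$

*As a consequence, $(1+\varepsilon)m$ anchors give error $n^{O(1/\varepsilon)}J_m^{1+2/\varepsilon}$ for $0<\varepsilon\le1$.*

*Proof.* Let $S$ be the set given by Lemma 3. Put $\alpha_i=\lambda_i(X_S)$ and $\beta_i=\lambda_i(X_B)$, and extend both sequences by ones. Then $\beta_i\ge1/J_m$, and $\alpha_i\le\beta_{i+2m}$ by (1). With $\pi=\prod_{i>k+1+2m}\beta_i$, we get

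$$\alpha_{k+1}^{k+1}\,\pi\ge\det X_S\ge(3n)^{-16m}\det X_B\ge(3n)^{-16m}J_m^{-(k+1+2m)}\,\pi .$$

Complete $S$ with $k$ anchors and apply (2) with $\mu=\alpha_{k+1}$. □

## 4 Limits on Anchor Selection

We first show that networks can simulate noisy linear circuits. The idea of computing with linkages goes back to Kempe [15]. Here we must also account for every node of the linkage, since any of them may be chosen as an anchor.

All reductions below are from NP-hard gap problems. They therefore also exclude bounded-error randomized algorithms, unless NP $\subseteq$ BPP.

### 4.1 Circuits as Networks

**Definition 2.** *A* circuit *has elements $1,\dots,N$. Each is a* free source, *a* noise source, *or a* gate *with between one and $d$ earlier elements as operands, repetitions allowed.*

Given $z\in\mathbb R^N$, the *residual* of a noise source $k$ is $z_k$. The residual of a gate $k$ is $z_k$ minus the sum of the values of its operands. Let $Q(z)$ be the sum of the squared residuals.

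We say that $z$ *vanishes at* $k$ if it is zero on $k$ and on all operands of $k$. For a set $P$ of elements, called *probes*, define

$$g(P)=\sup\{\|z\|^2/Q(z):\ z\ne0\text{ vanishes at every }k\in P\},$$

where the supremum of the empty set is zero.

**Lemma 4.** *There is a constant $C$ with the following property. From a circuit and an integer $\omega\ge1$ in binary, one can compute in polynomial time a lateration network in $\mathbb R^d$ with $\Theta(N)$ nodes such that:*

1) *If $g(P)\le\omega$, some set $A$ of at most $|P|+d(d+2)$ anchors has $J(A)\le CN^4(1+g(P))$.*
2) *For every anchor set $A$, some $P$ with $|P|\le|A|$ has $J(A)\ge\min\{g(P),\omega\}/C$.*

*Proof. Construction.* Put $s_1=-e_1$ and $s_c=e_c$ for $2\le c\le d$. The *sites* are $0,s_1,\dots,s_d$ and $\mathbf 1=e_1+\dots+e_d$.

For each site $x$ and each $c$, place a *ground node* at $x+5e_c$, and join all ground nodes pairwise. To *lock* coordinate $c$ of a node at $x$ is to join it to the ground node at $x+5e_c$. Element $k$ owns the following nodes.

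- Nodes $a_{k,c}$ at $s_c$, for $1\le c\le d$, with all coordinates but the $c$th locked. Node $a_{k,1}$ is joined to the other $a_{k,c}$. If $k$ is a noise source, the first coordinate of $a_{k,1}$ is also locked.
- If $k$ is a gate with operands $i_1,\dots,i_q$, a node $b_k$ at $0$. It is joined to $a_{i_c,c}$ for $c\le q$, and its remaining coordinates are locked.
- If $k$ is a gate, a node $o_k$ at $\mathbf 1$, with all coordinates but the first locked. It is joined to $b_k$ and $a_{k,1}$.

This base graph is connected and has $O(N)$ edges. The edges at each node span $\mathbb R^d$.

Replace each node by $d+1$ coincident copies, and each edge by all edges between the copies of its ends. Join the copies of one ground node pairwise. A breadth-first search from that node gives the ordering required by Definition 1. Let $R_0$ be the resulting rigidity matrix.

*Simulation.* For $z\in\mathbb R^N$, let $\Phi z$ be zero on the ground and equal, on all copies, to

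$$z_ke_c\ \text{ on }a_{k,c},\qquad \sum_{c\le q}z_{i_c}e_c\ \text{ on }b_k,\qquad z_ke_1\ \text{ on }o_k .$$

The only edges strained by $\Phi z$ are the edges $o_kb_k$ and the extra locks of the noise sources. Their strains are fixed multiples of the residuals. Hence

$$\|R_0\Phi z\|^2=O(Q(z)),\qquad \|z\|^2\le\|\Phi z\|^2=O(N)\|z\|^2.\tag{5}$$

Conversely, suppose $v$ vanishes on the first copy of each ground node. Let $z_k$ be the first coordinate of $v$ at the first copy of $a_{k,1}$. We claim that

$$\text{every entry of }v-\Phi z\text{ and every residual of }z\text{ is }O(\|R_0v\|).\tag{6}$$

On first copies, a locked coordinate is a fixed multiple of a strain. The remaining entries are bounded in turn by using the edges $a_{k,1}a_{k,c}$, $b_ka_{i_c,c}$ and $o_ka_{k,1}$. The residuals are then bounded by using the edges $o_kb_k$ and the extra locks.

Finally, take two copies of a node and an incident edge direction. The component of their difference in that direction is a difference of two strains. These directions span $\mathbb R^d$, so (6) holds on all copies.

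*Perturbation.* Move the nodes one at a time to nearby points of a fine rational grid, avoiding the affine hull of any $d$ or fewer earlier nodes. With polynomially many bits, we obtain a lateration network satisfying

$$\|X-R_0^\top R_0\|\le c_0/(N^2\omega)$$

for any prescribed constant $c_0>0$. Moreover, $1\le\operatorname{trace}(X)=O(N)$.

*Proof of 1).* Anchor the first copy of each ground node, of $b_k$ for each gate $k\in P$, and of $a_{k,1}$ for each source $k\in P$. Let $v$ vanish on these anchors.

By (6), we can change each entry of $z$ by $O(\|R_0v\|)$ to obtain a vector $z'$ that vanishes at $P$. Then $Q(z')=O(N)\|R_0v\|^2$. The definition of $g$, together with (5) and (6), gives

$$\|v\|^2=O(N^2)(1+g(P))\|R_0v\|^2.$$

For small $c_0$ the same bound holds with $R$ in place of $R_0$, and 1) follows.

*Proof of 2).* Let $P$ be the set of elements that own an anchor. If $z$ vanishes at $P$, then $\Phi z$ vanishes on $A$. By (5), $\lambda_1(X_A)=O(1/g(P)+1/\omega)$. □

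The estimates hold for all sufficiently nearby positions, including generic ones. So the examples are compatible with Assumptions 1 and 2 of [1].

Below, $\Lambda=2^L$. An *amplifier* is a chain of $L$ gates, each of which adds its predecessor to itself. If its input has modulus at most $b$ and its residuals have modulus at most one, then all its values have modulus at most $\Lambda(b+1)$.

### 4.2 Motivating Example

Let a free source $x$ feed an amplifier, and let $y$ be the output of an amplified noise source. If we learn $x$ up to unit noise, all values are known to order $\Lambda$. If we learn only $x+y$, then $x$ is uncertain to order $\Lambda$, and its amplified copy to order $\Lambda^2$. The error is squared unless $y$ is also learned. Thus $y$ is a suppressor variable in the sense of [16].

In the next reduction, one anchor can read $d$ such sums. The difficulty is to choose sums whose noise terms can all be learned cheaply.

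### 4.3 Below the Threshold

**Theorem 4.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm finds, for all instances of Problem 1 on lateration networks, at most $(d-\varepsilon)m$ anchors with*

$$J(A)\le2^{n^{1-\varepsilon}}J_m^{\,2-\varepsilon}.$$

*Proof.* We use bounded-degree Label Cover [17], [18]. An instance is a bipartite graph with a label set at each vertex. Each edge $f=(u,w)$ has a map $\pi_f$ from labels of $u$ to labels of $w$, and $f$ is satisfied if $\pi_f$ takes the label of $u$ to that of $w$. For every $\xi>0$ there is a constant bound on degrees and label sets under which the following two cases are NP-hard to distinguish:

- some labeling satisfies all edges;
- no labeling satisfies more than a fraction $\xi$ of them.

Put $K=\lceil4d/\varepsilon\rceil$, $b=4d^2K^2$ and $\xi=1/(Kb^2)$. Replace each edge by $K$ parallel edges. Let $M$ be the resulting number of edges, and let $D_v=\deg(v)/K$. Constants in this proof may depend on $\varepsilon$.

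At each vertex $v$, choose a positive integer vector $h^v_{f,c}\in\mathbb Z^{D_v}$ for every incident edge $f$ and every $1\le c\le d$. A *prefix* of a vector is obtained by zeroing its entries after some position. We require the following.

(H) *No $h^v_{f,c}$ lies in the span of fewer than $D_v$ vectors, each of which is a coordinate vector or a prefix of some $h^v_{f',c'}$ with $(f',c')\ne(f,c)$.*

There are boundedly many such conditions. If the entries are drawn at random from $\{1,\dots,H\}$, each condition fails with probability at most $1/H$. So suitable vectors of constant size exist.

*The circuit.* Let $L=M^{\lceil2/\varepsilon\rceil}$. There are three kinds of parts.

- For each vertex $v$ and label $a$, a *block* of $D_v$ amplified noise sources, with output vector $y_{v,a}$.
- For each edge $f=(u,w)$ and each $c$, a *track*. It contains a free source $x_{f,c}$, an amplifier fed by it, and gates computing
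$$t_{f,c,a}=x_{f,c}+(h^u_{f,c})^\top y_{u,a}+(h^w_{f,c})^\top y_{w,\pi_f(a)}$$
for each label $a$ of $u$. Inner products are computed by repeated addition, one coordinate after another.
- For each $f=(u,w)$ and label $a$ of $u$, a *connector* gate with operands $t_{f,1,a},\dots,t_{f,d,a}$.

Thus $N=\Theta(ML)$. Apply Lemma 4 with $\omega=\Lambda^4$, and put $m=(1+2/K)M+d(d+2)$.

*Satisfiable instances.* Fix a satisfying labeling. Probe the outputs of the blocks of the chosen labels, and the corresponding connector of each edge. This uses $2M/K+M$ probes.

If $z$ vanishes at these probes and $Q(z)\le1$, then every $x_{f,c}$ is $O(1)$. Hence every entry of $z$ is $O(\Lambda)$. So $g(P)=O(N\Lambda^2)$, and $J_m=O(N^5\Lambda^2)$.

*Instances of value at most $\xi$.* For large $M$ we have $(d-\varepsilon)m<d(1-2/K)M$. Let $P$ be any set of fewer than $d(1-2/K)M$ probes. We show that $g(P)=\Omega(\Lambda^4)$.

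We consider only vectors $z$ whose gate residuals are zero. A probe then imposes at most $d$ linear equations on the free sources and the block outputs, and it involves at most two blocks. In each equation, the coefficient vector of a block lies in the span of one coordinate vector and one prefix.

Call a label $a$ of $v$ *heavy* if its block is involved in at least $D_v/(2d)$ probes, and *light* otherwise. If $v$ has $b_v$ heavy labels, then $\sum_vb_vD_v/(2d)\le2dM$. Equivalently,

$$\sum_{f=(u,w)}(b_u+b_w)\le4d^2KM .$$

So at most $M/K$ edges have $b_u+b_w>b$.

Call $f$ *covered* if both $a$ and $\pi_f(a)$ are heavy for some $a$. Give each vertex a random heavy label, if it has one. This satisfies each covered edge with $b_u+b_w\le b$ with probability at least $b^{-2}$. Hence there are at most $\xi b^2M=M/K$ such edges, and at most $2M/K$ covered edges in all.

Consequently some uncovered edge $f=(u,w)$ has fewer than $d$ probes on its tracks and connectors. One of its tracks, say $(f,c)$, has no probe.

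Set $x_{f,c}=\Lambda$, and set all other free sources to zero. Call the following blocks *special*:

- the blocks of the light labels of $w$;
- the blocks of the labels $a$ of $u$ for which $\pi_f(a)$ is heavy.

Since $f$ is uncovered, all special blocks are light. Set every other block to zero.

For a special block at $v$, collect the coordinate vectors and prefixes arising from all probe equations that involve it, except the equations $t_{f,c,a}=0$. There are fewer than $D_v$ of them. None of the prefixes comes from track $(f,c)$, because that track has no probe.

By (H), we can choose the output $y$ of the block orthogonal to all these vectors, with $(h^v_{f,c})^\top y=-\Lambda$. Only boundedly many linear systems occur, so we can take $\|y\|=O(\Lambda)$.

Each $t_{f,c,a}$ involves exactly one special block, and so it is zero. All other probe equations hold by orthogonality. Thus $z$ vanishes at $P$.

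The nonzero noise sources are boundedly many and of size $O(1)$, so $Q(z)=O(1)$. The amplifier of $x_{f,c}$ outputs $\Lambda^2$. Hence $g(P)=\Omega(\Lambda^4)$, and every set of at most $(d-\varepsilon)m$ anchors has $J(A)=\Omega(\Lambda^4)$.

*The gap.* Since $n=\Theta(ML)$, we have $L=\Omega(n^{1-\varepsilon/2})$. On a satisfiable instance, the supposed algorithm would return an error of at most

$$2^{n^{1-\varepsilon}}O(N^{10})\,\Lambda^{4-2\varepsilon}=o(\Lambda^4).$$

Evaluating $J(A)$ would then distinguish the two cases. □

### 4.4 Few Spare Anchors

The next result shows that the exponent in Theorem 3 has the right order, and that the restriction to the plane is necessary.

**Theorem 5.** *There are constants $c,\varepsilon_0>0$ such that the following holds for every fixed $0<\varepsilon<\varepsilon_0$, unless P = NP. On lateration networks, no polynomial-time algorithm using at most $(1+\varepsilon)m$ anchors guarantees*

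1) *$J(A)\le n^{O(1)}J_m^{\,c/\varepsilon}$, if $d=2$;*
2) *$J(A)\le(nJ_m)^{O(1)}$, if $d\ge3$.*

*Proof of 1).* Consider 3-CNF formulas with $r$ variables and $r'\ge r/3$ clauses, in which each variable occurs at most five times. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma r'$ clauses [18]. Put

$$k=\lceil\gamma r'/5\rceil,\qquad \ell=\lfloor\gamma/(50\varepsilon)\rfloor .$$

*The circuit.* A *selector* for a list of elements, called its *options*, consists of a new free source $\phi$ and one gate $\phi+o$ for each option $o$.

The circuit has $\ell$ layers. Layer $j$ has an input vector $x^j\in\mathbb R^r$, and $x^1$ consists of noise sources. Layer $j$ contains the following.

- For each variable $u$: a free source $y_u$, a gate $y_{\neg u}=y_u+x^j_u$, and a selector with options $y_u,y_{\neg u}$.
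- For each clause $C$: a free source $w^j_C$, gates $w^j_C+y_\lambda$ for the literals $\lambda\in C$, and a selector with these gates as options.
- If $j<\ell$: gates computing $H_jw^j$ by doubling and adding, followed by amplifiers that produce $x^{j+1}=\Lambda H_jw^j$.

The $r\times r'$ matrix $H_j$ has $(a,b)$ entry $t_j^{ab}$, as in the rank-preserving maps of Gabizon and Raz [19]. Here

$$\beta_1=1,\qquad t_j=k!\,(r'\beta_j)^k+1,\qquad \beta_{j+1}=r'\,t_j^{rr'}\beta_j .$$

Let $\Lambda$ be the least power of two that is at least $(rr'\beta_\ell)^k$. Since $\ell$ is constant, the circuit has polynomial size, while $\Lambda$ exceeds every polynomial in $N$ for large formulas. Apply Lemma 4 with $\omega=\Lambda^{2\ell}$, and put $m=\ell(r+r')+8$.

*Satisfiable formulas.* Fix a satisfying assignment. In every selector, probe the gate corresponding to a true literal.

If $z$ vanishes at these probes and $Q(z)\le1$, then $|w^j_C|\le1$ in every layer. Hence every entry of $z$ is $O(\Lambda^2)$. So $J_m\le\Lambda^5$ for large formulas.

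*Far from satisfiable formulas.* For large formulas, $(1+\varepsilon)m<\ell(r+r')+k/2$. Let $P$ have fewer than $\ell(r+r')+k/2$ probes.

If some selector has no probe, set its source and gates to one and everything else to zero. This shows that $g(P)=\infty$.

Otherwise, designate one probe in each selector. Choose the option of that probe, or any option if the probe is on $\phi$. Consider the vectors $z$ for which all gate residuals, all sources $\phi$ and all chosen options are zero. They vanish at the designated probes, and they are parametrized linearly by $x^1$.

In layer $j$, declare a literal true if its variable's selector chose it. Then $y_\lambda=0$ for a true literal, and $y_\lambda=\pm x^j_u$ for a false literal of variable $u$. Hence $w^j=T_jx^j$, where each row of $T_j$ has at most one nonzero entry, equal to $\pm1$. Every violated clause gives a nonzero row, so $T_j$ has at least $k$ nonzero columns. We obtain

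$$w^\ell=\Lambda^{\ell-1}\Pi_\ell x^1,\qquad \Pi_1=T_1,\qquad \Pi_{j+1}=T_{j+1}H_j\Pi_j .$$

The entries of $\Pi_j$ are integers of modulus at most $\beta_j$. We claim that $\Pi_j$ has rank at least $k$. This is clear for $j=1$.

For the induction step, regard $k$ independent columns of $\Pi_j$ as the coefficient vectors of polynomials $f_1,\dots,f_k$, with row $b$ giving the coefficient of degree $b$. Choose $k$ rows of $T_{j+1}$ whose nonzero entries lie in columns $a_1<\dots<a_k$. The corresponding minor of $\Pi_{j+1}$ is $\pm\det\big(f_{i'}(t^{a_i})\big)_{i,i'}$ at $t=t_j$.

This determinant is a nonzero polynomial in $t$. Indeed, column operations give the $f_i$ distinct degrees, and the rearrangement inequality then gives a unique term of highest degree. Its coefficients are integers of modulus less than $t_j$. A nonzero integer root must divide the lowest nonzero coefficient, so $t_j$ is not a root. This proves the claim.

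The $k$ largest singular values of $\Pi_\ell$ therefore have product at least one. Each is at most $rr'\beta_\ell$, so each is at least $1/\Lambda$.

The undesignated probes impose fewer than $k$ linear equations on $x^1$. Some unit vector in the span of the top $k$ right singular vectors satisfies them all. For this vector, $Q(z)=1$ and $\|w^\ell\|\ge\Lambda^{\ell-2}$.

Thus $g(P)\ge\Lambda^{2\ell-4}$, and every permitted anchor set has $J(A)\ge\Lambda^{2\ell-5}$. Take $c=\gamma/200$. For small $\varepsilon$ we have $1+5c/\varepsilon<2\ell-5$, so the supposed algorithm distinguishes the two cases.

*Proof of 2).* For some $\gamma'>0$, it is NP-hard to distinguish cubic graphs with a vertex cover of size $t$ from those with none of size at most $(1+\gamma')t$ [20]. We may assume that $t$ is at least a third of the number of edges.

Use one free source for each edge. Use one gate for each vertex, with its three edges as operands. Take $\omega=2^N$ and $m=t+d(d+2)$.

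Probing a vertex cover gives $g(P)\le1$, so $J_m=O(N^4)$ in the first case. In the second case, any set of at most $(1+\gamma')t$ probes misses some edge and both of its ends. Setting these three elements to one shows that $g(P)=\infty$. So for $\varepsilon\le\gamma'/2$ and large graphs, every permitted anchor set has $J(A)=\Omega(2^N)$. □

## 5 Conclusion

We have located the number of anchors at which localization error becomes efficiently approximable. To compete with the best $m$ anchors in $\mathbb R^d$, a budget of $dm$ suffices, and no smaller constant multiple of $m$ does unless P = NP. Just below this threshold the optimal exponent of the error is exactly two. As the budget falls to $(1+\varepsilon)m$, the exponent grows as $1/\varepsilon$ in the plane and becomes infinite in higher dimensions.

Two questions remain. We have not determined the exact exponent at intermediate budgets, and we made no attempt to optimize $c_d$. Also, our hard networks have tightly clustered nodes, some nodes of high degree, and very large optimal error. They do not rule out better guarantees for well-separated nodes with a short sensing range.

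## Appendix

*Proof of Lemma 1.* Let $E_i(Y)$ be the sum of the $i\times i$ principal minors of $Y$, with $E_0=1$. It is the $i$th elementary symmetric function of the eigenvalues. Write $Y_{-S}$ for $Y$ with the indices in $S$ deleted. For $|S_0|=j\le k$, define

$$D(S_0)=\sum_S\det Y_{-S}=E_{M-k}(Y_{-S_0}),$$

$$N(S_0)=\sum_S\operatorname{trace}\operatorname{adj}(Y_{-S})=(k+1-j)E_{M-k-1}(Y_{-S_0}),$$

where the sums run over all $S\supseteq S_0$ of size $k$. Both quantities can be read from a characteristic polynomial. Also $D(\emptyset)>0$, since $Y$ has rank at least $M-k$.

Every product of $M-k-1$ eigenvalues omits at least $k+1-r$ indices greater than $r$. Hence

$$(k+1-r)E_{M-k-1}(Y)\le E_{M-k}(Y)\sum_{i>r}1/\lambda_i(Y).$$

So $N(\emptyset)/D(\emptyset)$ satisfies the bound in the lemma.

Summing over the one-element extensions of $S_0$ multiplies both $N$ and $D$ by $k-j$. All terms are nonnegative, so some extension has $D>0$ and no larger ratio $N/D$. After $k$ such steps, the ratio equals $\operatorname{trace}(Y_{-S}^{-1})$. □

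## References

[1] I. Shames and T. H. Summers, "Rigid network design via submodular set function optimization," *IEEE Trans. Netw. Sci. Eng.*, vol. 2, no. 3, 2015.

[2] I. Shames, B. Fidan, and B. D. O. Anderson, "Minimization of the effect of noisy measurements on localization of multi-agent autonomous formations," *Automatica*, vol. 45, no. 4, 2009.

[3] A. Clark, L. Bushnell, and R. Poovendran, "A supermodular optimization framework for leader selection under link noise in linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 59, no. 2, 2014.

[4] S. Mahalanabis and D. Štefankovič, "Subset selection for Gaussian Markov random fields," arXiv:1209.5991, 2012.

[5] L. Lovász, "Matroid matching and some applications," *J. Combin. Theory Ser. B*, vol. 28, 1980.

[6] A. Mansfield, "On the computational complexity of a rigidity problem," *IMA J. Appl. Math.*, vol. 27, 1981.

[7] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory Comput.*, vol. 2, 2006.

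[8] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *Proc. SODA*, 2012.

[9] A. Bhaskara, S. Mahabadi, M. R. Pittu, A. Vakilian, and D. P. Woodruff, "Guessing efficiently for constrained subspace approximation," arXiv:2504.20883, 2025.

[10] "Block column subset selection: Understanding greedy volume pivoting," arXiv:2612.15880, 2026.

[11] J. Aspnes et al., "A theory of network localization," *IEEE Trans. Mobile Comput.*, vol. 5, no. 12, 2006.

[12] J. Bourgain and L. Tzafriri, "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel J. Math.*, vol. 57, 1987.

[13] L. Lovász, "On determinants, matchings, and random algorithms," in *Proc. FCT*, 1979.

[14] J. B. Ebrahimi, D. Straszak, and N. K. Vishnoi, "Subdeterminant maximization via nonconvex relaxations and anti-concentration," in *Proc. FOCS*, 2017.

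[15] A. B. Kempe, "On a general method of describing plane curves of the $n$th degree by linkwork," *Proc. London Math. Soc.*, vol. 7, 1876.

[16] A. Das and D. Kempe, "Algorithms for subset selection in linear regression," in *Proc. STOC*, 2008.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

[18] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[19] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, vol. 28, 2008.

[20] M. Chlebík and J. Chlebíková, "Complexity of approximating bounded variants of optimization problems," *Theoret. Comput. Sci.*, vol. 354, 2006.
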